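# The sharp proportion of nearly stationary iterates in the trust-region method with two subproblems and backtracking line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Yuan proved that their trust-region method with two subproblems satisfies $\liminf\|g_k\|=0$. We show that the gradients are square summable along a set of iterations that has positive density and can be identified during the run. We assume that the objective is bounded below with Lipschitz gradient, that the model matrices are bounded, and that the radius factors satisfy $\gamma_1<1<\gamma_2$. The lower density is at least $2\min\{a,b\}/(3a+2b)$, where $a=\ln(1/\gamma_1)$ and $b=\ln\gamma_2$. This constant is best possible, even with exact Hessians, so the whole gradient sequence need not tend to zero. If in addition the objective is real analytic and the iterates are bounded, the best constant is $2a/(3a+2b)$. For the traditional method with simple decrease it is $a/(a+b)$.

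**Mathematical subject classification:** Primary: 65K05; Secondary: 90C30.

**Key words:** trust-region, truncated conjugate gradient, two subproblems, simple decrease, global convergence.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is bounded below and its gradient is Lipschitz continuous with constant $L$. We write $g_k=\nabla f(x_k)$ for the gradient at the $k$-th iterate and $H_k$ for the matrix of the quadratic model.

Trust-region methods for (1.1) accept steps in one of two ways. If a fixed fraction of the predicted reduction is required, then $g_k\to0$ for bounded $H_k$ (see [4, Theorem 6.4.6]). If every step that lowers $f$ is accepted, which is called simple decrease, the classical conclusion is only

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.2}$$

This result is due to Powell [12]. It extends to linearly growing matrices [13, 14], and Toint [18] introduced the weaker condition $\sum_k(1+\max_{j\le k}\|H_j\|)^{-1}=\infty$. Yuan [19] showed by an example that (1.2) cannot be replaced by a limit. The recent study [15] gives the same picture. Complexity bounds for trust-region methods [3, 6, 7, 8] estimate how soon one small gradient appears.

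Tang and Yuan [17] proposed a simple decrease method that switches between the trust-region subproblem and an unconstrained one. It solves both by truncated conjugate gradients [16] and backtracks after a failed trust-region step, as in [11]. Their main result [17, Theorem 3.1] is (1.2), for $C^2$ functions with bounded Hessians. This leaves open whether small gradients occur at more than a negligible proportion of the iterations.

We determine the worst-case proportion for their method, without changing it. Let $\gamma_1<1<\gamma_2$ be the factors that reduce and enlarge the radius, and put $a=\ln(1/\gamma_1)$, $b=\ln\gamma_2$. For bounded $H_k$ we exhibit a set $\mathcal T$ of iterations such that

$$\sum_{k\in\mathcal T}\|g_k\|^2<\infty,\qquad \#\{k\in\mathcal T:k<m\}\ge\delta m-O(1),\qquad \delta=\frac{2\min\{a,b\}}{3a+2b}. \tag{1.3}$$

No larger constant is possible. For the values $\gamma_1=1/4$, $\gamma_2=2$ used in [17], we have $\delta=1/4$. The sharp constant rises to $1/2$ for analytic functions with bounded iterates, and it is $2/3$ for the traditional method. A weighted form of (1.3) holds for arbitrary $H_k$. We know of no earlier result of this kind for the method of [17].

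The closest earlier arguments are the count of successful iterations in [3, Lemma 2.3.1] and the Lyapunov analysis in [5, 15], which combines $f(x_k)$ with the squared radius. We borrow from both, and for the traditional method our bound is a short step from them. With two subproblems, however, counting successful iterations cannot give (1.3). An unconstrained step may carry a tiny radius to a point with a large gradient. In one of our examples almost all successful iterations are far from stationary, and almost all nearly stationary iterations are unsuccessful. The new device is an auxiliary radius that selects the right unsuccessful iterations.

Section 2 recalls the method and defines $\mathcal T$. Section 3 proves the convergence results, Section 4 shows that the constants are sharp, and Section 5 concludes.

## 2 The algorithm

We first restate the method of [17]. The model and the reduction ratio are

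$$Q_k(s)=g_k^Ts+\tfrac12s^TH_ks,\qquad \rho_k=\frac{f(x_k)-f(x_k+s_k)}{-Q_k(s_k)},$$

where $H_k$ is symmetric. As in the convergence proof of [17], $\rho_k$ refers to the trial step $s_k$, before any backtracking. We assume $g_k\ne0$ for all $k$, since otherwise the method has found a stationary point.

A flag $TR_k$ selects the subproblem. We call $k$ a *trust-region iteration* if $TR_k=1$ and a *Newton iteration* if $TR_k=0$.

**Algorithm 2.1 (Trial step)**

Set $\mathit{info}=0$ and apply conjugate gradients to $Q_k$ from $s=0$, with the following exits.

1. If a direction has nonpositive curvature, set $\mathit{info}=1$. If $\|s\|<\Delta_k$, follow that direction until $\|s\|=\Delta_k$. Stop.
2. If $TR_k=1$ and the next point would leave the ball $\|s\|\le\Delta_k$, stop on its boundary.
3. After a complete step, stop if $\|\nabla Q_k(s)\|\le\min\{0.01,\|g_k\|^{1/2}\}\|g_k\|$, if the step gave at most one percent of the total model reduction, or if $n$ steps have been made.

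**Algorithm 2.2 (The method with two subproblems)**

Choose $x_0$, $\Delta_0>0$, $0<\eta_1\le\eta_2<\beta<1$ and $0<\gamma_1<1\le\gamma_2$. Set $TR_0=0$. For $k=0,1,\dots$ perform these steps.

**Step 1** Obtain $s_k$ from Algorithm 2.1 and compute $\rho_k$.

**Step 2** If $\rho_k>0$, set $x_{k+1}=x_k+s_k$. If $\rho_k\le0$ and $TR_k=1$, backtrack along $s_k$ to a point $x_{k+1}$ with a lower function value. If $\rho_k\le0$ and $TR_k=0$, set $x_{k+1}=x_k$.

**Step 3** Update the radius.

- *Contraction:* $\Delta_{k+1}=\gamma_1\Delta_k$ if $TR_k=1$ and $\rho_k<\eta_1$, or if $TR_k=0$, $0<\rho_k<\eta_1$ and $\|s_k\|\le\Delta_k$.
- *Expansion:* $\Delta_{k+1}=\gamma_2\Delta_k$ if $\rho_k\ge\eta_2$ and either $TR_k=1$ or $\mathit{info}=1$.
- Otherwise $\Delta_{k+1}=\Delta_k$.

**Step 4** Set $TR_{k+1}=0$ if $TR_k=0$, $\rho_k\ge\eta_2$ and $\mathit{info}=0$. Also set $TR_{k+1}=0$ if $k-1$ and $k$ are both trust-region iterations with ratios above $\beta$. In all other cases set $TR_{k+1}=1$.

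By the *traditional method* we mean the same iteration with $TR_k=1$ for all $k$. In that method a step with $\rho_k\le0$ may be either backtracked or discarded.

We now add some bookkeeping, which has no effect on the iterates. Define

$$B_k=\max_{j\le k}\ \max\Big\{1,\ \frac{g_j^TH_jg_j}{\|g_j\|^2},\ -\frac{s_j^TH_js_j}{\|s_j\|^2}\Big\},\qquad R_k=B_k^{1/2}\Delta_k .$$

Thus $B_k$ is nondecreasing and $1\le B_k\le\max\{1,\|H_0\|,\dots,\|H_k\|\}$. The iterations fall into four disjoint classes:

- $\mathcal E$, the expansions with $B_k\Delta_k<\|g_k\|$;
- $\mathcal G$, all other iterations with $\rho_k\ge\eta_1$;
- $\mathcal C$, the contractions;
- $\mathcal U$, the iterations with $\rho_k<\eta_1$ that are not contractions.

All members of $\mathcal U$ are Newton iterations.

**Algorithm 2.3 (Marking rule)**

Set $\sigma_0=R_0$. Put $k$ in the set $\mathcal P$ if $k\in\mathcal C$ and $\gamma_1R_k<\sigma_k$. Then set

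$$\sigma_{k+1}=\begin{cases}\gamma_2\sigma_k&\text{if }k\in\mathcal E,\\ \gamma_1\sigma_k&\text{if }k\in\mathcal P,\\ \sigma_k&\text{otherwise.}\end{cases}$$

The marked sets are $\mathcal T=\mathcal G\cup\mathcal P$ and $\mathcal T^+=\mathcal T\cup\mathcal E$.

Membership of $k$ in these sets is known at the end of iteration $k$. Deciding it needs neither $L$ nor any further evaluation or matrix-vector product.

## 3 Convergence

Throughout this section $f$ is bounded below and $\nabla f$ is $L$-Lipschitz. For an index set $J$ we write $|J|_m=\#\{k\in J:k<m\}$. We also put

$$F=f(x_0)-\inf f,\qquad c=\frac{1-\eta_2}{1+L},\qquad W=\sigma_0^2+\frac{2(\gamma_2^2-1)F}{\eta_2}.$$

**Theorem 3.1.** *Let Algorithm 2.2 be run with arbitrary symmetric matrices $H_k$. Then*

$$\sum_{k\in\mathcal T}\frac{\|g_k\|^2}{B_k}\le\frac{2F}{c\,\eta_1}+\frac{W}{c^2\gamma_1^2(1-\gamma_1^2)}. \tag{3.1}$$

*If $\gamma_2>1$, then for every $m$, with $\delta$ as in (1.3),*

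$$|\mathcal T|_m\ge\delta\Big(m-1-\frac{3}{4b}\ln\frac{W}{\sigma_0^2}-\frac{\ln B_m}{2a}\Big). \tag{3.2}$$

**Proof.** Write $D_k=f(x_k)-f(x_{k+1})$, so that $D_k\ge0$ and $\sum_kD_k\le F$.

The first step of Algorithm 2.1 is along $-g_k$, and later steps do not increase $Q_k$. If $TR_k=1$ or $g_k^TH_kg_k\le0$, the first step reaches the Cauchy point and $\|s_k\|\le\Delta_k$. In the remaining case it minimizes $Q_k$ along the whole ray, so that

$$-Q_k(s_k)\ge\frac{\|g_k\|^2}{2B_k}\qquad\text{if }TR_k=0\text{ and }g_k^TH_kg_k>0. \tag{3.3}$$

In all cases we have Powell's bound [12]

$$-Q_k(s_k)\ge\tfrac12\|g_k\|\min\{\Delta_k,\|g_k\|/B_k\}. \tag{3.4}$$

The Lipschitz condition and the definition of $B_k$ give

$$f(x_k+s_k)-f(x_k)-Q_k(s_k)\le\tfrac12(L+B_k)\|s_k\|^2\le\tfrac12(1+L)B_k\|s_k\|^2 .$$

Dividing by $-Q_k(s_k)$ and using (3.4), we find that

$$\|s_k\|\le\Delta_k\le c\|g_k\|/B_k\quad\Longrightarrow\quad\rho_k\ge\eta_2. \tag{3.5}$$

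We claim that

$$\|g_k\|<B_k\Delta_k/c\qquad(k\in\mathcal C), \tag{3.6}$$

$$D_k\ge\tfrac12\eta_2\|g_k\|\Delta_k\ge\tfrac12\eta_2R_k^2\qquad(k\in\mathcal E), \tag{3.7}$$

$$D_k\ge\tfrac12c\,\eta_1\|g_k\|^2/B_k\qquad(k\in\mathcal G). \tag{3.8}$$

A contraction has $\|s_k\|\le\Delta_k$ and $\rho_k<\eta_2$, so (3.6) follows from (3.5). Inequality (3.7) follows from (3.4) and the definition of $\mathcal E$.

Now let $k\in\mathcal G$. If $\Delta_k\ge c\|g_k\|/B_k$, then (3.4) gives (3.8). Suppose that $\Delta_k<c\|g_k\|/B_k$. If $TR_k=1$ or $g_k^TH_kg_k\le0$, then $\rho_k\ge\eta_2$ by (3.5), and $TR_k=1$ or $\mathit{info}=1$. This would put $k$ in $\mathcal E$. Hence (3.3) applies, and (3.8) holds again.

Next we show by induction that

$$\sigma_k\le R_k\qquad\text{for all }k. \tag{3.9}$$

For $k\in\mathcal E\cup\mathcal P$, both $\sigma_k$ and $\Delta_k$ are multiplied by the same factor, and $B_k$ does not decrease. For $k\in\mathcal C\setminus\mathcal P$ we have $R_{k+1}\ge\gamma_1R_k\ge\sigma_k=\sigma_{k+1}$. For all other $k$ we have $R_{k+1}\ge R_k$ and $\sigma_{k+1}=\sigma_k$. This proves (3.9).

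By (3.7) and (3.9), an iteration in $\mathcal E$ increases $\sigma_k^2$ by at most $2(\gamma_2^2-1)D_k/\eta_2$. An iteration in $\mathcal P$ decreases it by $(1-\gamma_1^2)\sigma_k^2$. Summation gives

$$\sigma_m^2+(1-\gamma_1^2)\sum_{k\in\mathcal P,\,k<m}\sigma_k^2\le W. \tag{3.10}$$

For $k\in\mathcal P$, inequality (3.6) and the marking rule yield

$$\frac{\|g_k\|}{B_k^{1/2}}<\frac{R_k}{c}<\frac{\sigma_k}{c\gamma_1}. \tag{3.11}$$

Now (3.1) follows from (3.8), (3.10) and (3.11).

It remains to count. Since $\ln(\sigma_m/\sigma_0)=b|\mathcal E|_m-a|\mathcal P|_m$, inequality (3.10) gives

$$b|\mathcal E|_m\le a|\mathcal P|_m+\tfrac12\ln(W/\sigma_0^2). \tag{3.12}$$

Every expansion outside $\mathcal E$ belongs to $\mathcal G$, and $B_0\ge1$. Hence (3.9) gives

$$0\le\ln\frac{R_m}{\sigma_m}\le\tfrac12\ln B_m+b|\mathcal G|_m-a|\mathcal C\setminus\mathcal P|_m. \tag{3.13}$$

Finally, a member of $\mathcal U$ is the last iteration of a maximal run of Newton iterations. Every such run except the first is immediately preceded by two trust-region iterations with ratios above $\beta$. Different runs have disjoint pairs, so

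$$|\mathcal U|_m\le1+\tfrac12\big(|\mathcal G|_m+|\mathcal E|_m\big). \tag{3.14}$$

Adding the sizes of the classes and using (3.13) and (3.14), we obtain

$$m\le\Big(\frac32+\frac ba\Big)|\mathcal G|_m+\frac32|\mathcal E|_m+|\mathcal P|_m+1+\frac{\ln B_m}{2a}. \tag{3.15}$$

If $b>0$, we eliminate $|\mathcal E|_m$ by (3.12):

$$m\le\frac{3a+2b}{2a}|\mathcal G|_m+\frac{3a+2b}{2b}|\mathcal P|_m+1+\frac3{4b}\ln\frac W{\sigma_0^2}+\frac{\ln B_m}{2a}.$$

Both leading coefficients are at most $1/\delta$, which proves (3.2). □

The constants do not depend on $n$, and the stopping tolerances of Algorithm 2.1 play no part.

The theorem also contains the result of [17] when $\gamma_2=1$, because $\mathcal T$ is infinite whenever $\{H_k\}$ is bounded. Indeed, if $\mathcal T$ were finite, then $\mathcal C$ would be finite by (3.13), so the radii would be bounded away from zero. Then $\mathcal E$ would be finite by (3.7), which contradicts (3.15).

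For $0<p<1$, let $t_m(p)$ be the $\lceil pm\rceil$-th smallest of the numbers $\|g_0\|,\dots,\|g_{m-1}\|$.

**Corollary 3.2.** *Let Algorithm 2.2 be run with $\gamma_2>1$.*

1. *If $\{H_k\}$ is bounded, then (1.3) holds. In particular $g_k\to0$ along $\mathcal T$.*
2. *If $\|H_k\|=O(k^\nu)$ with $0\le\nu\le1$, then $t_m(p)=o(m^{-(1-\nu)/2})$ for every $p<\delta$.*
3. *If $\sum_k1/B_k=\infty$, then $\liminf_{k\in\mathcal T}\|g_k\|=0$.*

**Proof.** Part 1 is immediate from Theorem 3.1.

For part 2 we use a tail argument, as in [8]. Put $\theta=(\delta-p)/3$. Since $\ln B_m=o(m)$, the set $\mathcal T\cap[\theta m,m)$ has at least $(p+\theta)m$ elements for large $m$. Fewer than $pm$ of them have $\|g_k\|<t_m(p)$. Therefore

$$\frac{\theta m\,t_m(p)^2}{B_m}\le\sum_{k\in\mathcal T,\,k\ge\theta m}\frac{\|g_k\|^2}{B_k}\longrightarrow0,$$

and $B_m=O(m^\nu)$ gives the assertion.

For part 3, put $w_k=\mathbf 1_{\mathcal T}(k)-\delta+\frac{\delta}{2a}\ln(B_{k+1}/B_k)$. By (3.2), the partial sums of $\sum w_k$ are bounded below. By Abel summation, so are those of $\sum w_k/B_{k+1}$. Moreover,

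$$\sum_k\frac{\ln(B_{k+1}/B_k)}{B_{k+1}}\le\int_1^\infty\frac{dt}{t^2}=1 .$$

Hence $\sum_{k\in\mathcal T}1/B_{k+1}=\infty$, and so $\sum_{k\in\mathcal T}1/B_k=\infty$. The assertion follows from (3.1). □

For $\nu<1$, the exponent in part 2 is the one obtained in [6] for the smallest gradient in a trust-region method. Here it applies to a fixed proportion of all the gradients.

There are two situations in which the iterations of $\mathcal E$ can be marked as well. The first uses the Łojasiewicz inequality [10]: if $f$ is real analytic near $z$, there are $\kappa>0$ and $\theta\in(0,1)$ such that $\|\nabla f(x)\|\ge\kappa|f(x)-f(z)|^\theta$ near $z$. Its use for summability is standard (see [1, 9]).

**Theorem 3.3.** *Suppose in addition that $f$ is real analytic, and that the sequences $\{x_k\}$ and $\{H_k\}$ in Algorithm 2.2 are bounded. Then*

$$\sum_{k\in\mathcal T^+}\|g_k\|<\infty,\qquad|\mathcal T^+|_m\ge\delta^+m-O(1),\qquad\delta^+=\frac{2a}{3a+2b}.$$

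**Proof.** The count follows from (3.15), because the three leading coefficients there are at most $1/\delta^+$.

Let $f_*=\lim f(x_k)$ and $h_k=f(x_k)-f_*$. The accumulation points form a compact set on which $f=f_*$. Cover this set by finitely many neighbourhoods on which the Łojasiewicz inequality holds. Only finitely many iterates lie outside them, and $g_k\neq0$. Hence there are $\kappa>0$ and $\theta\in(0,1)$ with $\|g_k\|\ge\kappa h_k^\theta$ for all $k$.

The radius decreases only at a contraction $j$. There (3.6) gives

$$\Delta_{j+1}>\gamma_1c\kappa h_j^\theta/B_j .$$

Since $h_k$ is nonincreasing and $B_k$ is bounded, some $\kappa_1>0$ satisfies

$$\min\{\Delta_k,\|g_k\|/B_k\}\ge\kappa_1h_k^\theta\qquad\text{for all }k.$$

For $k\in\mathcal G\cup\mathcal E$ we have $h_k>0$. Inequality (3.4) and the concavity of $h^{1-\theta}$ then yield

$$\tfrac12\eta_1\kappa_1\|g_k\|\le\frac{h_k-h_{k+1}}{h_k^\theta}\le\frac{h_k^{1-\theta}-h_{k+1}^{1-\theta}}{1-\theta}.$$

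Thus $\|g_k\|$ is summable over $\mathcal G\cup\mathcal E$.

For $k\in\mathcal E$ we have $\sigma_k\le R_k<\|g_k\|$. Summing the increments of $\sigma_k$ gives

$$(1-\gamma_1)\sum_{k\in\mathcal P}\sigma_k\le\sigma_0+(\gamma_2-1)\sum_{k\in\mathcal E}\|g_k\|<\infty.$$

By (3.11), $\|g_k\|$ is summable over $\mathcal P$ too. □

The second situation is the traditional method, where the radius cannot become small relative to the gradient (compare [5]).

**Theorem 3.4.** *For the traditional method with $\gamma_2>1$ and arbitrary symmetric $H_k$,*

$$\sum_{k\in\mathcal T^+}\frac{\|g_k\|^2}{B_k}<\infty,\qquad|\mathcal T^+|_m\ge\frac a{a+b}\Big(m-\frac{\ln B_m}{2a}\Big).$$

**Proof.** The derivations of (3.1) and (3.4)–(3.13) are unchanged. Now $\mathcal U$ is empty, so (3.13) gives

$$m\le|\mathcal T^+|_m+\frac ba|\mathcal G|_m+\frac{\ln B_m}{2a},$$

which implies the count.

Put $u_k=\|g_k\|/(B_k\Delta_k)$. Since $\|x_{k+1}-x_k\|\le\Delta_k$, we have

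$$u_{k+1}\le(u_k+L)\,\Delta_k/\Delta_{k+1}.$$

If $u_k\ge1/c$, iteration $k$ is an expansion by (3.5), so $u_{k+1}\le(u_k+L)/\gamma_2$. Otherwise $u_{k+1}\le(1/c+L)/\gamma_1$. By induction,

$$u_k\le\bar u:=\max\Big\{u_0,\ \frac{1/c+L}{\gamma_1},\ \frac L{\gamma_2-1}\Big\}.$$

For $k\in\mathcal E$, inequality (3.7) now gives $D_k\ge\eta_2\|g_k\|^2/(2\bar uB_k)$. Together with (3.1), this completes the proof. □

## 4 Worst-case examples

We show that the three proportions cannot be increased, whatever rule is used to select the iterations. A set $J$ has *density* $p$ if $|J|_m/m\to p$. As in [2], we prescribe the iterations first and then construct a function that produces them.

**Theorem 4.1.** *Fix any admissible $\eta_1,\eta_2,\beta,\gamma_1,\gamma_2$ with $\gamma_2>1$. There are $x_0$, $\Delta_0$ and $f\in C^\infty(\mathbb R)$, with $f$ and each of its derivatives bounded, such that Algorithm 2.2 with $H_k=f''(x_k)$ gives $|g_k|\ge3/4$ outside a set of density $\delta$. The same holds for the traditional method, with $a/(a+b)$ in place of $\delta$.*

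**Proof.** Let $\chi$ be a smooth function that equals $1$ on $[-1/3,1/3]$ and vanishes outside $(-1/2,1/2)$. All the gradients $g_k$ below are negative. If $H_k=0$, then $s_k=\Delta_k$. If $H_k>0$, then $s_k=|g_k|/H_k$, truncated at $\Delta_k$ in a trust-region iteration.

*Case 1: $a\le b$.* Take $x_0=0$ and $\Delta_0=1$. We prescribe cycles consisting of:

- one Newton iteration that keeps the radius;
- the least number of contractions, possibly zero, that makes the radius at most $1$;
- two expansions.

All radii then lie in $(\gamma_1,\gamma_2^2]$. With $d_k=\eta_12^{-k-1}$, define

$$(g_k,H_k,s_k)=\begin{cases}(-1,\ 1/(2\Delta_k),\ 2\Delta_k)&\text{at a Newton iteration},\\ (-1,\ 0,\ \Delta_k)&\text{at a contraction},\\ (-d_k,\ 0,\ \Delta_k)&\text{at an expansion}.\end{cases}$$

Put $x_{k+1}=x_k+s_k$, $f_0=0$, $f_{k+1}=f_k-d_k\Delta_k$, and

$$f(x)=\sum_k\chi\Big(\frac{x-x_k}{\gamma_1}\Big)\Big[f_k+g_k(x-x_k)+\tfrac12H_k(x-x_k)^2\Big].$$

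The supports are disjoint and the coefficients are bounded, so $f$ has the required regularity.

At the first two kinds of iteration $\rho_k=d_k\in(0,\eta_1)$, and at the third $\rho_k=1$. The Newton step is longer than $\Delta_k$, so it causes no contraction. Thus Algorithm 2.2 follows the prescribed cycles.

The radii are bounded above and away from zero. Hence $N$ cycles contain $2bN/a+O(1)$ contractions, besides $2N$ expansions and $N$ Newton iterations. The expansions therefore have density $2a/(3a+2b)=\delta$, and $|g_k|=1$ at all other iterations.

This construction is valid for all $a$ and $b$. If the Newton iterations are omitted, it gives a run of the traditional method in which the expansions have density $a/(a+b)$.

*Case 2: $b<a$.* Take $x_0=0$ and $\Delta_0=(1-\gamma_1)/12$. The iterates will visit the integers $z=0,1,2,\dots$ in turn.

A visit starts at $z$ and makes some trust-region steps inside $[z,z+1/4]$. It ends with a Newton step to $z+1$ that has $0<\rho_k<\eta_1$ and keeps the radius. There are two kinds of visit.

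- In a *steep* visit, the trust-region steps are two expansions.
- In a *flat* visit of order $j$, they are $j$ contractions followed by two expansions.

The visit to $0$ is counted as steep, but consists of its Newton step only.

Choose $j_0\ge1$ with $\gamma_1^{j_0}\gamma_2^2\le1/4$, and put $r_j=\Delta_0(j_0/j)^2$. The visits to $z\ge1$ are grouped in blocks $j=j_0,j_0+1,\dots$. Block $j$ has one flat visit of order $j$, followed by $M_j$ steep visits. Here $M_j$ is the largest number that leaves the radius at most $r_{j+1}$.

By induction, block $j$ starts with a radius in $(\gamma_2^{-2}r_j,r_j]$. Its flat visit reduces the radius to at most $r_j/4\le r_{j+1}$, so $M_j$ is well defined, and

$$M_j=\frac{a}{2b}\,j+O(1). \tag{4.1}$$

All radii are at most $\Delta_0$. Each trust-region step will have length $\Delta_k$, so these steps add up to at most $\Delta_0/(1-\gamma_1)+2\Delta_0\le1/4$ in any visit.

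We now define recursively a value $v_z$ and a function $\varphi_z$ for each visit, starting from $v_0=0$. For a steep visit, put

$$\varphi_z(x)=v_z-(x-z)+\tfrac12(x-z)^2.$$

Its trust-region steps reach the boundary and have ratio $1$, and $|g_k|\ge3/4$. Its Newton step goes to $z+1$ and predicts a reduction of at least $9/32$. Let $v_{z+1}$ be the value at the last iterate of the visit, minus $\eta_12^{-z-2}$. The Newton step then has $0<\rho_k<\eta_1$.

For a flat visit of order $j$, let $0=\xi_0<\dots<\xi_{j+2}$ be the offsets of its iterates from $z$. By Hermite interpolation, choose a polynomial $\psi$ such that:

- $\psi(0)=0$, and $\psi'(\xi_i)=-1$ for every $i$;
- $\psi''(\xi_i)=0$ for $i\le j+1$, and $\psi''(\xi_{j+2})=1/(1-\xi_{j+2})$;
- $\psi(\xi_i)-\psi(\xi_{i+1})$ equals $\frac12\eta_1(\xi_{i+1}-\xi_i)$ for $i<j$, and equals $\xi_{i+1}-\xi_i$ for $i=j,j+1$.

Put $\varphi_z(x)=v_z+t\psi(x-z)$, where $t>0$ is so small that $t|\psi^{(i)}|\le2^{-j}$ on $[-1,1]$ for $0\le i\le j$. The trust-region steps have ratio $\eta_1/2$ for $i<j$ and ratio $1$ for $i=j,j+1$. The Newton step goes to $z+1$ and predicts a reduction of at least $3t/8$. Let $v_{z+1}$ be the value at the last iterate, minus $\eta_1t/4$. Again $0<\rho_k<\eta_1$.

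Every Newton step has length at least $3/4>\Delta_0$, so it keeps the radius.

The trust-region steps in the steep visits of block $j$ reduce the value by at most their total length, which is at most $r_{j+1}/(\gamma_2-1)$. These amounts are summable, and so are all the other reductions. Hence $\{v_z\}$ is bounded. It follows that

$$f(x)=\sum_{z\ge0}\chi(x-z)\varphi_z(x)$$

is smooth and bounded, as is each of its derivatives. It produces the prescribed run.

By (4.1), block $j$ has $j+3$ flat iterations and $3aj/(2b)+O(1)$ steep ones. The flat iterations therefore have density $2b/(3a+2b)=\delta$. □

In Case 2 the successful iterations with $|g_k|<3/4$ have density zero. This is why $\mathcal T$ must contain contractions.

**Theorem 4.2.** *Fix any admissible $\eta_1,\eta_2,\beta,\gamma_1,\gamma_2$. There is a bounded real analytic function on $\mathbb R^2$ with bounded Hessian, and a run of Algorithm 2.2 with bounded $\{x_k\}$ and $\{H_k\}$, such that $\|g_k\|\ge1$ outside a set of density $\delta^+$.*

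**Proof.** We first show how to produce a prescribed step. Let $e=-g/\|g\|$, and let $s=\xi e+\zeta e^\perp$ with $\xi>0$ and $\zeta\ne0$. In the orthonormal basis $(e,e^\perp)$, define

$$H=\frac{\|g\|}{\xi}\begin{pmatrix}2&-\xi/\zeta\\-\xi/\zeta&\xi^2/\zeta^2\end{pmatrix}. \tag{4.2}$$

This matrix is positive definite and $Hs=-g$. The first conjugate gradient point is $\xi e/2$, with residual norm $\xi\|g\|/(2|\zeta|)$. The one percent test cannot hold after the first step. Thus Algorithm 2.1 returns $s$, with predicted reduction $\xi\|g\|/2$, provided that

$$\frac{\xi}{2|\zeta|}>\min\{0.01,\|g\|^{1/2}\}, \tag{4.3}$$

and that $\|s\|<\Delta_k$ in a trust-region iteration.

Take $\Delta_0=2$ and $\Lambda=2\gamma_2^2/\gamma_1^2$. Put

$$O_1=(0,0),\qquad Z_1=(\tfrac12,0),\qquad Y_1=(1,0),$$

and let $O_2,Z_2,Y_2$ be their images under the reflection $x\mapsto(-\Lambda,0)-x$. By Hermite interpolation there is a polynomial $q$ such that $f(x)=q(x)\exp(-\|x\|^2)$ satisfies

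$$f(x)=\|x-O_i\|^4+O(\|x-O_i\|^6),\qquad f(Y_i)=f(Z_i)=0\qquad(i=1,2),$$

$$\nabla f(Y_1)=-\nabla f(Y_2)=(1,1),\qquad\nabla f(Z_1)=-\nabla f(Z_2)=(-1,1).$$

This function is analytic and bounded, with bounded Hessian.

Call a point *steep* if it lies on the first coordinate axis close to some $Y_i$ or $Z_i$. Near each of these four points, a steep point with any sufficiently small prescribed value of $f$ exists. Let $A_1(t)=(3t^2/4,t)$, and let $A_2(t)$ be its reflection. Put $t_j=2^{-j}t_0$, where $t_0>0$ is small.

Cycle $j$ starts with a Newton iteration at the steep point near $Y_i$ of value $4t_j^4$. Let $l=3-i$.

- If the radius is less than $2/\gamma_1$, the Newton step goes to $A_l(t_j)$.
- Otherwise it goes to a steep point near $Y_l$. We then make the largest odd number of contractions that leaves the radius at least $2$. These steps alternate between steep points near $Y_l$ and $Z_l$, except that the last one goes from near $Y_l$ to $A_l(t_j)$. The intermediate steep points are given strictly decreasing values in $(2t_j^4,4t_j^4)$.

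Two expansions, described below, complete the cycle. The radius on arrival at $A_l(t_j)$ lies in $[2,2/\gamma_1^2)$, so all radii lie in $[2,\Lambda)$.

As $t_0\to0$, the angle between each step from a steep point and the negative gradient tends to $\pi/4$. So (4.3) holds, and the matrices (4.2) are bounded. The predicted reductions are bounded away from zero, while the actual reductions are positive and $O(t_j^4)$. Hence $0<\rho_k<\eta_1$. The Newton steps are longer than $\Lambda$, and the trust-region steps are shorter than $2$. Thus the radius and the flag behave as prescribed.

For the expansions, write $t=t_j$ and suppose that $l=1$; the other case is symmetric. At $A_1(t)$ take $H_k=I$. The step is $-g_k$, and its ratio tends to $2$ as $t\to0$, because $\nabla^2f(O_1)=0$. At the resulting point,

$$f=t^4+O(t^6),\qquad g=(3t^4,4t^3)+O(t^5).$$

From there we use (4.2) to move to the steep point near $Y_1$ of value $t^4/4=4t_{j+1}^4$. This step is $s=(1+O(t^2),\,-t+O(t^3))$, so

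$$-g^Ts=t^4+O(t^5),\qquad\xi\sim t/4,\qquad|\zeta|\to1 .$$

Condition (4.3) holds because $\|g\|^{1/2}=O(t^{3/2})$, and $\|H\|=O(t^2)$. The ratio tends to $3/2$. Both ratios therefore exceed $\beta$, and the next cycle starts with a Newton iteration.

As in Case 1 of Theorem 4.1, the expansions have density $2a/(3a+2b)=\delta^+$. All other iterations start at steep points, where $\|g_k\|\ge1$. □

## 5 Conclusions

Let $f$ be bounded below with Lipschitz gradient, let the model matrices be bounded, and let $\gamma_2>1$. Then the method of Tang and Yuan has square summable gradients along a computable set of lower density at least $2\min\{a,b\}/(3a+2b)$, and this constant is exact. Within this range, no choice of the parameters $\eta_1,\eta_2,\beta,\gamma_1,\gamma_2$ guarantees $g_k\to0$. The best guaranteed proportion is $2/5$, obtained when $\gamma_1\gamma_2=1$. We have also found the exact constants for analytic functions with bounded iterates and for the traditional method.

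The examples of Theorem 4.1 use exact Hessians but have unbounded iterates. The example of Theorem 4.2 has bounded iterates but uses approximate Hessians. We have not determined the best constants when exact Hessians and bounded iterates are both assumed.
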